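# Exact conditions for uniform in bandwidth limit laws for smoothed empirical processes and their bootstrap

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the laws $P$ on $\mathbb R^d$ under which kernel smoothing preserves the limit theorems of empirical process theory, uniformly in bandwidth and for every countable index class. The kernel is bounded, compactly supported, positive near the origin and mildly regular. The Glivenko–Cantelli theorem for bounded classes is preserved if and only if $P$ has a density. For nondegenerate $P$, the centered central limit theorem is preserved if and only if the density is a local Muckenhoupt $A_2$ weight. For nonnegative kernels, the smoothed bootstrap is consistent on all Donsker classes if and only if the density is a local $A_1$ weight. No translation invariance or entropy condition is imposed. We also settle a question of Mason and Swanepoel on multivariate kernel distribution function estimators.

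*Keywords and phrases:* Empirical processes, kernel estimation, smoothed bootstrap, Muckenhoupt weights, uniform in bandwidth.

## 1. Introduction and main results

Consider an i.i.d. sequence $X,X_1,X_2,\dots$ with law $P$ on $\mathbb R^d$, empirical measure $P_n$ and empirical process $\alpha_n=\sqrt n(P_n-P)$. For $0<h\le1$ let $\widehat P_{n,h}$ be the measure with density $(nh^d)^{-1}\sum_{i\le n}k((\cdot-X_i)/h)$. Then

$$\widehat P_{n,h}g=P_nT_hg,\qquad\text{where}\quad T_hg(x)=\int g(x+hu)k(u)\,du .$$

The choice $g=1\{\cdot\le x\}$ gives the kernel distribution function estimator. For a class of functions $\mathcal G$ and $0<b\le 1$ put

$$\Delta_n(b)=\sup|\alpha_n(T_hg-g)|,\quad \sigma^2(b)=\sup\operatorname{Var}\big((T_hg-g)(X)\big),\quad \mu(b)=\sup|P(T_hg-g)|,$$

each supremum being over $g\in\mathcal G$ and $0<h\le b$.

Mason and Swanepoel [11] proved a uniform in bandwidth central limit theorem [CLT] and law of the iterated logarithm [LIL] for bounded, translation invariant Donsker classes with $\sigma^2(b)\to0$. Such results justify bandwidths chosen from the data. Translation invariance is essential to their argument, since it makes $T_hg$ an average of members of $\mathcal G$. We ask for which $P$ the limit laws survive smoothing with no structural condition on $\mathcal G$, and we answer this for the CLT, the bootstrap and the Glivenko–Cantelli theorem.

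Except in Subsection 1.2 we assume the following.

**(K)** The kernel $k$ is bounded, vanishes outside $[-1,1]^d$ and has integral 1. For some $c_0,\gamma\in(0,1]$, $k\ge c_0$ on $[-c_0,c_0]^d$ and $\int|k(u+v)-k(u)|\,du\le C|v|^\gamma$ for all $v$.

This allows the uniform and Epanechnikov kernels, as well as higher order kernels.

Index classes $\mathcal G$ are countable and consist of locally Lebesgue integrable Borel functions. Probabilities and expectations are outer when necessary. An assertion about a process includes the assertion that it is almost surely well defined. Sequences $b_n$ take values in $(0,1]$.

Cubes are half-open with sides parallel to the axes, and $\langle f\rangle_Q=|Q|^{-1}\int_Qf\,dx$. An a.e. positive density $p$ belongs to $A_2^{\rm loc}$ if for some $A,R>0$

$$\langle p\rangle_Q\langle 1/p\rangle_Q\le A\tag{1.1}$$

for all cubes of side at most $R$. It belongs to $A_1^{\rm loc}$ if $\langle p\rangle_Q\le A\operatorname{ess\,inf}_Qp$ for these cubes. Either condition then holds for every $R$, with $A$ depending on $R$ (Rychkov [16]).

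**Theorem 1.1.** *Assume (K) and that $P$ is not a point mass. The following are equivalent.*

1. *$P$ has a density in $A_2^{\rm loc}$.*
2. *For every $P$-Donsker class $\mathcal G$, the class $\{T_hg:g\in\mathcal G,\ 0<h\le1\}$ is $P$-Donsker.*
3. *For every $P$-Donsker class and every $b_n\to0$, $\Delta_n(b_n)=o_P(1)$.*
4. *For every $P$-Donsker class, $\sigma^2(b)\to0$ as $b\searrow0$.*

Thus under condition 1, any random bandwidth $\widehat h_n\to0$ in probability satisfies

$$\sqrt n(\widehat P_{n,\widehat h_n}-P)g=\alpha_n(g)+\sqrt n\,P(T_hg-g)\big|_{h=\widehat h_n}+o_P(1),$$

uniformly over any Donsker class. No lower bound on $\widehat h_n$ is needed. As in [11], the bias term has to be controlled separately.

**Corollary 1.2.** *Assume (K), let $P$ have a density in $A_2^{\rm loc}$, and let $\mathcal G$ be $P$-Donsker with envelope in $L^2(P)$. Then for each $0<b\le1$,*

$$\limsup_{n\to\infty}\frac{\Delta_n(b)}{\sqrt{2\log\log n}}=\sigma(b)\quad\text{a.s.},$$

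*and $\Delta_n(b_n)=o(\sqrt{\log\log n})$ a.s. whenever $b_n\to0$.*

*Proof.* The class $\{T_hg-g:g\in\mathcal G,\ h\le b\}$ is Donsker by Theorem 1.1, and it has a square integrable envelope by (2.3) below. Rational $h$ suffice in all suprema. The Ledoux–Talagrand compact LIL, as stated in [11, Section 2], gives the first assertion. The second follows from $\sigma(b)\to0$. $\square$

We turn to the smoothed bootstrap, for which we take $k\ge0$. Given the data, draw $n$ independent points from $\widehat P_{n,h}$. Let $P_n^*$ be their empirical measure and $\alpha^*_{n,h}=\sqrt n(P_n^*-\widehat P_{n,h})$. Write $\widehat{\mathbb E}$ for expectation given the data and $G_P$ for the $P$-Brownian bridge. Set

$$D_n(b)=\sup_{0<h\le b}\ \sup_H\big|\widehat{\mathbb E}H(\alpha^*_{n,h})-\mathbb EH(G_P)\big|,$$

where $H$ ranges over the 1-Lipschitz maps from $\ell^\infty(\mathcal G)$ to $[-1,1]$.

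**Theorem 1.3.** *Assume (K) and $k\ge0$. Then $D_n(b_n)=o_P(1)$ for every $P$-Donsker class and every $b_n\to0$ if and only if $P$ has a density in $A_1^{\rm loc}$.*

The law of large numbers requires much less.

**Theorem 1.4.** *Assume (K). The following are equivalent.*

1. *$P$ is absolutely continuous.*
2. *For every uniformly bounded $P$-Glivenko–Cantelli class and every $b_n\to0$,*
$$\sup_{0<h\le b_n}\sup_{g\in\mathcal G}|\widehat P_{n,h}g-Pg|\to0\quad\text{a.s.}$$
3. *For every such class, $\mu(b)\to0$ as $b\searrow0$.*

The three conditions on $P$ differ. The density proportional to $|x_1|^ae^{-|x|}$, $a>-1$, is in $A_2^{\rm loc}$ exactly when $a<1$, and in $A_1^{\rm loc}$ exactly when $a\le0$. For $0<a<1$, smoothing therefore preserves the CLT on every Donsker class, while the smoothed bootstrap fails on some Donsker class. Efron's bootstrap, in contrast, is consistent on all Donsker classes [7].

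### 1.1. Sufficient conditions for bounded classes

Normal densities are not in $A_2^{\rm loc}$, and neither are densities with bounded support. For uniformly bounded classes, the setting of [11], our method reaches beyond $A_2^{\rm loc}$.

Let $P$ have density $p$. For a cube $J$ let $J^*$ be the concentric cube with 17 times its side. An *$A_2$ partition* is a family $\mathcal J$ of disjoint dyadic cubes of side at most 1 such that:

- their union has probability one;
- the cubes $J^*$ have bounded overlap;
- $p>0$ a.e. on each $J^*$, and (1.1) holds with one constant for all subcubes of all the $J^*$.

If $p\in A_2^{\rm loc}$, the unit cubes form such a partition. Let $\mathcal B$ be the family of dyadic cubes of side at most 1 that strictly contain a member of $\mathcal J$.

**Theorem 1.5.** *Assume (K) with $k$ Lipschitz. Suppose that $p$ has an $A_2$ partition with*

$$\sum_{Q\in\mathcal B}\sqrt{P(Q)}<\infty.\tag{1.2}$$

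*Then conclusions 2–4 of Theorem 1.1 and those of Corollary 1.2 hold for every uniformly bounded $P$-Donsker class.*

**Remark 1.6.** For a nonsingular normal law on $\mathbb R^d$, take the maximal dyadic cubes with $\operatorname{side}(J)(1+\sup_J|x|)\le1$. Then $\log p$ has uniformly bounded oscillation on the $J^*$. A cube in $\mathcal B$ of side $2^{-l}$ has $\sup_Q|x|>2^l-1$, which gives (1.2).

For beta and gamma laws on $\mathbb R$, take the maximal dyadic intervals of length at most 1 in the support whose distance from its endpoints is at least 16 times their length. Then $\mathcal B$ contains boundedly many intervals of each length, and (1.2) holds again.

**Remark 1.7.** Some condition is needed even for classes of sets. Let $p(x)\propto|x_1|^ae^{-|x|}$ with $1<a<d-2$. Put $\zeta=(d-a-2)/2$ and choose $2\zeta/(1+a)<\beta<\zeta$.

For $h=2^{-m}$ take of order $h^{1-d}$ disjoint cubes $Q\subset[0,1]^d$ of side $c_0h$ with a face on $\{x_1=0\}$. Let $\mathcal C_m$ consist of all unions of the slabs $B_Q=Q\cap\{x_1\le c_0h^{1+\beta}\}$. Then

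$$\mathbb E\|\alpha_n\|_{\mathcal C_m}\le\sum_Q\sqrt{P(B_Q)}\le Ch^{\beta(1+a)/2-\zeta}.$$

This is summable in $m$, so $\bigcup_m\mathcal C_m$ is Donsker. However $T_h1_{B_Q}\ge ch^\beta$ on $Q$, whence

$$\mathbb E\max_{B\in\mathcal C_m}|G_P(T_h1_B)|\ge\tfrac12\sum_Q\mathbb E|G_P(T_h1_{B_Q})|\ge ch^{\beta-\zeta}\to\infty .$$

The smoothed class is not even pregaussian.

### 1.2. The open problem for kernel distribution function estimators

In this subsection $U$ has an arbitrary distribution function $K$ on $\mathbb R^d$, $T_hg(x)=\mathbb Eg(x+hU)$, and $\mathcal G=\{1\{\cdot\le x\}:x\in\mathbb R^d\}$. Mason and Swanepoel [11] asked when $\mu(b)\to0$ and when $\sigma^2(b)\to0$, and solved the case $d=1$. The general case reduces to theirs by an elementary argument. Write $F_i$ and $K_i$ for the distribution functions of the coordinates $X^{(i)}$ and $U^{(i)}$.

**Proposition 1.8.** *We have $\mu(b)\to0$ if and only if*

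$$\text{for each }i,\quad F_i\text{ is continuous or }U^{(i)}=0\text{ a.s.}\tag{1.3}$$

*We have $\sigma^2(b)\to0$ if and only if (1.3) holds or $P$ is a point mass.*

*Proof.* For $g\in\mathcal G$ we have $|T_hg-g|\le1$ and

$$P|T_hg-g|\le\sum_i\mathbb E\sup_t|F_i(t-hU^{(i)})-F_i(t)|.$$

Thus (1.3) implies both limits. For a point mass, $\sigma^2(b)=0$.

Suppose (1.3) fails at $i$. Letting the other coordinates of $x$ tend to infinity shows that $\mu$ and $\sigma^2$ dominate their versions for $(F_i,K_i)$. By Lemmas 1.6 and 1.8 of [11], $\mu(b)\not\to0$, and $\sigma^2(b)\not\to0$ unless $X^{(i)}$ equals a constant $a$.

In this last case assume that some $X^{(j)}$ is nondegenerate. Choose a continuity point $s$ of $F_j$ with $0<F_j(s)<1$, and $t$ with $K_i(t)\ne1\{t\ge0\}$. Take $x_i=a+ht$ and $x_j=s$, and send the remaining coordinates to infinity. As $h\searrow0$, $(T_hg-g)(X)$ converges a.s. to

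$$\big(K_i(t)-1\{t\ge0\}\big)1\{X^{(j)}\le s\},$$

which has positive variance. $\square$

### 1.3. Comparison with earlier results

Yukich [23] and van der Vaart [21] proved CLTs for smoothed empirical processes over translation invariant Donsker classes. Giné and Nickl [5] treated signed kernels and certain pregaussian classes. Rost [15] replaced translation invariance by entropy conditions. Radulović and Wegkamp [14] studied pregaussian classes under conditions on the density and the bandwidth sequence, and Beutner and Zähle [1] considered univariate functions of locally bounded variation. Uniformity in bandwidth was obtained from entropy conditions by Einmahl and Mason [3], and from translation invariance in [11].

Sufficient conditions for the smoothed bootstrap, based on entropy or uniform Donsker assumptions, appear in Gaenssler and Rost [4] and Tang and Westling [20]. Lin and Han [10] study resampling from a general fitted law and use domination of measures to relate it to the Donsker property.

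We know of no earlier characterization of $P$ as in Theorems 1.1, 1.3 and 1.4. They do not contain the results of [11], which allow singular laws and arbitrary probability kernels for a special kind of class.

Several ingredients are borrowed. The weight theory and the test function in the necessity proof originate with Muckenhoupt [13]. Our truncation of chaining increments follows Talagrand [17] and Mendelson and Zinn [12]. The bound on sums of absolute values and the Poissonization of the bootstrap go back to Giné and Zinn [6, 7]. Lemma 2.2 is in the spirit of the oscillation inequalities of ergodic theory [8].

The main new step is to split $T_h$ according to the level sets of $p$ and to compare each piece with an unsmoothed sample of a *different size*. A martingale built from two Poisson samples makes this comparison uniform in $h$.

## 2. A maximal inequality for smoothed classes

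In this section $P$ has a density $p$ with an $A_2$ partition $\mathcal J$. Let $\rho(x)$ be the side of the member of $\mathcal J$ containing $x$, or 0 if there is none, and put

$$S_hf=1\{h\le\rho\}\,T_hf .$$

For $p\in A_2^{\rm loc}$ we use the unit cubes, so that $S_h=T_h$.

Constants $C$ depend only on $d$, $k$ and the constants of the partition. We write $\|\cdot\|$ for the $L^2(P)$ norm and $\|\cdot\|_q$ for the $L^q$ norm of a random variable, with $q=3/2$. The $\epsilon$'s are independent random signs, and $\Pi_t$ is a Poisson process with intensity $tP$. Suprema over $h$ are over $(0,1]$ and may be restricted to rational values. For a class $\mathcal F\subset L^2(P)$ and $t>0$ set

$$\lambda_m(\mathcal F)=\frac1{\sqrt m}\Big\|\sup_{f\in\mathcal F}\Big|\sum_{i\le m}\epsilon_if(X_i)\Big|\Big\|_q,\qquad\Lambda(t)=\sup_{m\ge t}\lambda_m(\mathcal F).$$

With $\eta>0$ as in (W1) below, define for $a,j\in\mathbb Z$

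$$\theta_j=2^{-(1+\eta)|j|},\qquad N_{a,j}=\frac{2^a\theta_a}{2^j\theta_j},\qquad\omega_{a,j}=\theta_j\sqrt{N_{a,j}}\le2^{-\eta(|a|+|j|)/2}.$$

**Proposition 2.1.** *For every countable $\mathcal F\subset L^2(P)$ and every $n\ge1$,*

$$\frac1{\sqrt n}\,\mathbb E\sup_h\sup_{f\in\mathcal F}\Big|\sum_{i\le n}\epsilon_iS_hf(X_i)\Big|\le C\sum_{a,j\in\mathbb Z}\omega_{a,j}\,\Lambda(nN_{a,j}).\tag{2.1}$$

### 2.1. Weights and dyadic grids

Extend $p|_{J^*}$ to a function $w_J$ on $\mathbb R^d$ by repeated reflection in the faces of $J^*$. Then $w_J$ satisfies (1.1) on all cubes, with a constant independent of $J$ (cf. [16]). We use three classical properties of such weights [2, Chapter 7], all uniform in $J$.

**(W1)** The measure $w_J\,dx$ is doubling, and for some $\eta>0$, $\langle w_J^{\pm(1+\eta)}\rangle_Q\le C\langle w_J\rangle_Q^{\pm(1+\eta)}$ for all $Q$.

**(W2)** For some $r>1$, the operator $M_rf=(M|f|^r)^{1/r}$ is bounded on $L^2(w_J)$. Here $M$ is the Hardy–Littlewood maximal operator.

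**(W3)** Calderón–Zygmund operators are bounded on $L^2(w_J)$, with norms controlled by their standard constants.

We also use the usual shifted dyadic grids. For $\tau\in\{0,\frac13,\frac23\}^d$ and $l\ge0$, let $\mathcal D_l^\tau$ be the partition into the cubes $2^{3-l}([0,1)^d+z+(-1)^l\tau)$, $z\in\mathbb Z^d$. For fixed $\tau$ these partitions are nested. Let $Q_l^\tau(x)$ be the cube containing $x$.

The set $B_l(x)=x+[-2^{-l},2^{-l}]^d$ lies in $Q_l^\tau(x)$ for at least one $\tau$. Hence, with $l=l(h)$ defined by $2^{-l-1}<h\le2^{-l}$,

$$|T_hf(x)|\le C\sum_\tau\langle|f|\rangle_{Q_l^\tau(x)}.\tag{2.2}$$

This inequality does not involve $P$.

If $x\in J$ and $h\le\rho(x)$, all the cubes in (2.2) lie in $J^*$. Applying (W2) to $f1_{J^*}$ and summing over $J$ gives

$$\Big\|\sup_h1\{h\le\rho\}\int|f(\cdot+hu)|\,|k(u)|\,du\Big\|\le C\|f\|.\tag{2.3}$$

### 2.2. One function

**Lemma 2.2.** *For $g\in L^2(P)$, the class $\{S_hg:0<h\le1\}$ is $P$-Donsker, and*

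$$\mathbb E\sup_h\Big|\sum_{i\le n}\epsilon_iS_hg(X_i)\Big|\le C\sqrt n\,\|g\|.$$

*Proof.* Let $\|g\|=1$ and $0<\delta<1$. We shall divide $(0,1]$ into at most $(2/\delta)^C$ intervals $I$ such that

$$\Big\|\sup_{h,h'\in I}|S_hg-S_{h'}g|\Big\|\le C\delta.\tag{2.4}$$

In view of (2.3), both assertions then follow from the bracketing CLT and maximal inequality [22, Theorems 2.5.6 and 2.14.2].

For a family $\mathbf v=(v_J)$ put $[\mathbf v]^2=\sum_J\int v_J^2w_J\,dx$, and let operators act on each member separately. The family $\mathbf g=(g1_{J^*})$ has $[\mathbf g]\le C$. Write $\kappa(u)=k(-u)$ and $\psi_t=t^{-d}\psi(\cdot/t)$. On $J$ we have $S_hg=1\{h\le\rho\}\,\kappa_h*(g1_{J^*})$.

Fix a real Schwartz function $\phi$ with $\widehat\phi=1$ on $\{|\xi|\le1\}$ and $\widehat\phi=0$ on $\{|\xi|\ge2\}$. For an integer $N\ge1$ put

$$\kappa^N=\kappa*\phi_{2^{-N}}+\phi_{2^N}-\kappa*\phi_{2^N}.$$

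Its Fourier transform equals 1 for $|\xi|\le2^{-N}$ and 0 for $|\xi|\ge2^{N+1}$. With $\beta=\gamma(1-1/r)$, we claim that for all $h>0$

$$|(\kappa-\kappa^N)_h*v|\le C2^{-\beta N}M_rv,\qquad|\kappa_h^N*v|\le CM_rv,\qquad|h\,\partial_h(\kappa_h^N*v)|\le C2^NM_rv.\tag{2.5}$$

Indeed, $\kappa-\kappa*\phi_{2^{-N}}$ is bounded by $C$, has $L^1$ norm at most $C2^{-\gamma N}$, and is at most $C2^{-N}|u|^{-d-1}$ in absolute value outside $[-2,2]^d$. Also $|\phi_{2^N}-\kappa*\phi_{2^N}|\le C2^{-N}\psi_{2^N}$, where $\psi(u)=(1+|u|)^{-d-1}$. Hölder's inequality on $[-2,2]^d$ and the usual bound for integrable radially decreasing majorants give the first estimate. The second follows from the first, and the third by differentiating the dilation.

Choose the least $N\ge1$ with $2^{-\beta N}\le\delta$, and let $V_lv=\phi_{2^{-l}}*v$. For any integers $l_0<\dots<l_m$, the operators $\sum_\nu\pm(V_{l_\nu}-V_{l_{\nu-1}})$ are Calderón–Zygmund operators with uniform constants. Averaging over the signs and using (W3) yields

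$$\sum_\nu[V_{l_\nu}\mathbf g-V_{l_{\nu-1}}\mathbf g]^2\le C.$$

Now take $l_0=0$ and let $l_{\nu+1}$ be the first $l>l_\nu$ with $[V_l\mathbf g-V_{l_\nu}\mathbf g]>\delta$. This sequence stops after at most $C\delta^{-2}$ steps.

Call $(2^{-l-1},2^{-l}]$ exceptional if $l$ is within $N+2$ of some $l_\nu$. Cut each exceptional interval into $\lceil2^N/\delta\rceil$ equal pieces. By (2.5) and (W2), the oscillation of $\kappa_h^N*\mathbf g$ over each piece has $[\cdot]$-norm at most $C\delta$.

The other values of $l$ form at most $C\delta^{-2}$ runs. Consider a run $l'\le l\le l''$ and $h,h'\in(2^{-l''-1},2^{-l'}]$. The Fourier supports give

$$(\kappa^N_h-\kappa^N_{h'})*\mathbf g=(\kappa^N_h-\kappa^N_{h'})*(V_{l''+N+2}-V_{l'-N-1})\mathbf g .$$

Moreover $[(V_{l''+N+2}-V_{l'-N-1})\mathbf g]\le2\delta$. So the oscillation over the entire run has norm at most $C\delta$. For the final, infinite run use monotone convergence. By the first estimate in (2.5), the same bounds hold with $\kappa$ in place of $\kappa^N$.

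It remains to handle the factor $1\{h\le\rho\}$. Put $G=M_r(g1_{J^*})$ on $J$, so that $\|G\|\le C$. Add at most $C\delta^{-2}$ division points so that $P(G^21\{s<\rho<t\})\le\delta^2$ for each resulting interval $(s,t]$. This proves (2.4). $\square$

### 2.3. Splitting the smoothing operator

Let $L_c=\{2^c\le p<2^{c+1}\}$ for $c\in\mathbb Z$. For $h\le\rho(x)$ and $l=l(h)$, let $c=c_l(x)$ be the integer part of $\log_2\langle p\rangle_{B_l(x)}$. By doubling, $2^c$ is comparable to $\langle p\rangle_Q$ for each $Q=Q_l^\tau(x)$. Hence (W1) and Markov's inequality give

$$|Q\cap L_{c+j}|\le C\theta_j|Q|,\qquad j\in\mathbb Z.\tag{2.6}$$

Define

$$S_h^{a,j}f(x)=1\{x\in L_{c+a}\}\,S_h(f1_{L_{c+j}})(x),\qquad c=c_{l(h)}(x),$$

with value 0 when $h>\rho(x)$. Then $S_h=\sum_{a,j}S_h^{a,j}$ off a fixed $P$-null set. By (2.2) and (2.6),

$$|S_h^{a,j}f|\le C\theta_j\sup|f|.\tag{2.7}$$

**Lemma 2.3.** *For every finite $\mathcal R\subset L^2(P)$, with $t=nN_{a,j}$,*

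$$\mathbb E\sup_h\max_{f\in\mathcal R}\sum_{i\le n}|S_h^{a,j}f(X_i)|\le C\theta_j\Big\|\max_{f\in\mathcal R}\sum_{y\in\Pi_t}|f(y)|\Big\|_q .$$

*Proof.* Write $N=N_{a,j}$. A Poisson variable of mean $n$ is at least $n$ with probability at least $1/2$. At the cost of a factor 2 we may therefore replace the sample by a Poisson process $\Pi$ of intensity $nP$. Let $\Pi'$ be an independent Poisson process of intensity $nNP$, and set $\Phi=\max_f\sum_{y\in\Pi'}|f(y)|$.

Give the label $c$ to the points of $\Pi$ in $L_{c+a}$ and to the points of $\Pi'$ in $L_{c+j}$. Let $n(Q,c)$ count the points of both processes together that lie in $Q$ and have label $c$. Let $\mathcal A_l^\tau$ be generated by these counts for $Q\in\mathcal D_l^\tau$ and $c\in\mathbb Z$. The labels do not depend on $l$, so $(\mathcal A_l^\tau)_{l\ge0}$ is a filtration.

Given the counts, the points in a cell $(Q,c)$, marked by the process they belong to, are i.i.d. from the normalized intensity. Thus for each $f\in\mathcal R$,

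$$\mathbb E[\Phi\mid\mathcal A_l^\tau]\ge\sum_{Q,c}n(Q,c)\,\frac{N\int_{Q\cap L_{c+j}}|f|\,dP}{P(Q\cap L_{c+a})+NP(Q\cap L_{c+j})},\tag{2.8}$$

where cells of zero intensity are omitted.

Let $x\in\Pi$ satisfy $S_h^{a,j}f(x)\ne0$, and put $l=l(h)$. Then $h\le\rho(x)$ and the label of $x$ is $c=c_l(x)$. For $Q=Q_l^\tau(x)$, (2.6) and the definition of $N$ bound the denominator in (2.8) by

$$C2^c|Q|\,(2^a\theta_a+N2^j\theta_j)=2CN2^{c+j}\theta_j|Q|.$$

The numerator is at least $N2^{c+j}\int_{Q\cap L_{c+j}}|f|\,dy$. Hence $x$ contributes at least $(C\theta_j)^{-1}\langle|f|1_{L_{c+j}}\rangle_Q$ to (2.8). Summing over $\tau$ and using (2.2), we obtain

$$\sup_h\max_f\sum_{x\in\Pi}|S_h^{a,j}f(x)|\le C\theta_j\sum_\tau\sup_l\mathbb E[\Phi\mid\mathcal A_l^\tau].$$

Doob's $L^q$ inequality completes the proof. $\square$

### 2.4. Proof of Proposition 2.1

By monotone convergence we may assume that $\mathcal F$ is finite and contains 0. Let $W$ be the isonormal Gaussian process on $L^2(P)$ and $\Gamma=\mathbb E\max_f|W(f)|$. The multivariate CLT and Fatou's lemma give $\Gamma\le\Lambda(t)$ for all $t$.

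By the majorizing measure theorem [19], each $f\in\mathcal F$ is a finite sum $f=\sum_{s\ge1}u_s(f)$, where $u_s(f)$ takes at most $2^{2^{s+1}}$ values as $f$ varies, and

$$\max_f\sum_s2^{s/2}\|u_s(f)\|\le C\Gamma.\tag{2.9}$$

For an increment $u$ at level $s$ and $t>0$, let $u^{(t)}$ be $u$ clipped to the interval with endpoints $\pm\sqrt t\,2^{-s/2}\|u\|$. Then

$$|u^{(t)}|\le|u|,\qquad|u-u^{(t)}|\le|u|,\qquad P|u-u^{(t)}|\le2^{s/2}\|u\|/\sqrt t.\tag{2.10}$$

Define

$$R_t(f)=f-\sum_su_s(f)^{(t)},\qquad U_hu=\sum_{a,j}S_h^{a,j}u^{(nN_{a,j})}.$$

We have the decomposition

$$S_hf=\sum_sU_hu_s(f)+\sum_{a,j}S_h^{a,j}R_{nN_{a,j}}(f).\tag{2.11}$$

*Step 1: the second sum.* We show that for every $t>0$,

$$\Big\|\max_f\sum_{x\in\Pi_t}|R_t(f)(x)|\Big\|_q\le C\sqrt t\,\Lambda(t).\tag{2.12}$$

Write $Z_t(v)=\sum_{x\in\Pi_t}\epsilon_xv(x)$. Let $\nu$ be the number of points of $\Pi_t$, and cut them into blocks of size at most $m=\lceil t\rceil$. This gives

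$$\big\|\max_f|Z_t(f)|\big\|_q\le\big\|\lceil\nu/m\rceil\big\|_2\sqrt m\,\lambda_m(\mathcal F)\le C\sqrt t\,\Lambda(t).$$

For $t<1$ we have used $\|\nu\|_2\le\sqrt{2t}$.

If $|zv|\le1$, then $\mathbb Ee^{zZ_t(v)}=\exp\{tP(\cosh(zv)-1)\}\le\exp(tz^2\|v\|^2)$. For an increment $u$ at level $s$ it follows that

$$\mathbb P\big\{|Z_t(u^{(t)})|>y\sqrt t\,2^{s/2}\|u\|\big\}\le2e^{(1-y)2^s}.$$

For $y\ge4$, these bounds summed over all levels and increments total at most $Ce^{-y}$. By (2.9),

$$\Big\|\max_f\Big|\sum_sZ_t(u_s(f)^{(t)})\Big|\Big\|_q\le C\sqrt t\,\Gamma .$$

Consequently $\|\max_f|Z_t(R_t(f))|\|_q\le C\sqrt t\,\Lambda(t)$. Also $tP|R_t(f)|\le C\sqrt t\,\Gamma$ by (2.9) and (2.10).

Symmetrization with an independent copy of $\Pi_t$, followed by the contraction principle [9, Theorem 4.12], bounds the left side of (2.12) by

$$t\max_fP|R_t(f)|+4\big\|\max_f|Z_t(R_t(f))|\big\|_q .$$

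This proves (2.12). By Lemma 2.3, the second sum in (2.11) contributes at most $C\sum_{a,j}\omega_{a,j}\Lambda(nN_{a,j})$ to (2.1).

*Step 2: the first sum.* Fix an increment $u$ at level $s$ and put $Y(u)=\sup_h|\sum_{i\le n}\epsilon_iU_hu(X_i)|$. From (2.3), (2.7) and $\sum\omega_{a,j}<\infty$,

$$\|U_hu\|\le C\|u\|,\qquad|U_hu|\le C\sqrt n\,2^{-s/2}\|u\|.\tag{2.13}$$

Next, (2.10) gives

$$\Big\|\sum_{x\in\Pi_t}|u-u^{(t)}|(x)\Big\|_2\le tP|u-u^{(t)}|+\sqrt t\,\|u\|\le2\sqrt t\,2^{s/2}\|u\|.$$

Since $U_hu=S_hu-\sum_{a,j}S_h^{a,j}(u-u^{(nN_{a,j})})$, Lemmas 2.2 and 2.3 yield

$$\mathbb EY(u)\le C\sqrt n\,2^{s/2}\|u\|.\tag{2.14}$$

We now apply Talagrand's inequality [18] in the following form. Let $Y$ be the supremum of the absolute values of sums of $n$ i.i.d. centered terms, with variances at most $v^2$ and absolute values at most $B$. Then $\mathbb P\{Y>2\mathbb EY+C(v\sqrt{nz}+Bz)\}\le e^{-z}$ for $z\ge1$.

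Taking $z=y2^s$ and using (2.13) and (2.14), we get

$$\mathbb P\big\{Y(u)>Cy\sqrt n\,2^{s/2}\|u\|\big\}\le e^{-y2^s},\qquad y\ge1.$$

The union bound of Step 1 and (2.9) give $\mathbb E\max_f\sum_sY(u_s(f))\le C\sqrt n\,\Gamma$. As $\Gamma\le\Lambda(n)=\omega_{0,0}\Lambda(nN_{0,0})$, this proves (2.1). $\square$

### 2.5. Donsker classes

Let $\mathcal G$ be $P$-Donsker with $\sup_g|Pg|<\infty$. It is then totally bounded in $L^2(P)$. For $\delta>0$ choose a map $\pi$ from $\mathcal G$ to a finite subset with $\|g-\pi g\|\le\delta$, and let $\mathcal F_\delta=\{g-\pi g:g\in\mathcal G\}$.

Since $q<2$, the variables $\|\alpha_m\|_{\mathcal G}^q$ are uniformly integrable [22, Lemma 2.3.11]. Desymmetrization gives $\lambda_m(\mathcal F_\delta)\le2\big\|\,\|\alpha_m\|_{\mathcal F_\delta}\big\|_q+\delta$. By asymptotic equicontinuity,

$$\sup_m\lambda_m(\mathcal F_\delta)<\infty,\qquad\lim_{\delta\searrow0}\limsup_{m\to\infty}\lambda_m(\mathcal F_\delta)=0.\tag{2.15}$$

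**Corollary 2.4.** *For such $\mathcal G$, the class $\{S_hg:g\in\mathcal G,\ 0<h\le1\}$ is $P$-Donsker, and $\sup_g\|S_hg-g\|\to0$ as $h\searrow0$.*

*Proof.* Symmetrization and dominated convergence in (2.1) give

$$\limsup_n\mathbb E\sup_{h,g}|\alpha_n(S_hg-S_h\pi g)|\le C\limsup_m\lambda_m(\mathcal F_\delta).$$

By Lemma 2.2, $\{S_h\pi g\}$ is a finite union of Donsker classes. Letting $\delta\searrow0$ proves asymptotic tightness, and hence the Donsker property.

For fixed $g$, $\|S_hg-g\|\to0$ by Lebesgue's differentiation theorem and (2.3). Since the operators $S_h$ are uniformly bounded on $L^2(P)$, the convergence is uniform on the totally bounded set $\mathcal G$. $\square$

## 3. Proofs of the main results

### 3.1. Proof of Theorem 1.1

Assume 1. As $T_h$ preserves constants, we may center the members of $\mathcal G$. Corollary 2.4 then gives 2 and 4. The class $\{T_hg-g\}\cup\{0\}$ is therefore Donsker, and its asymptotic equicontinuity together with 4 gives 3.

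Conversely, we claim that each of 2, 3 and 4 implies

$$P(Q)\langle g\rangle_Q^2\le C\,Pg^2\tag{3.1}$$

for some $C$, all sufficiently small cubes $Q$, and all bounded Borel $g\ge0$ vanishing outside $Q$.

If (3.1) fails, there are cubes $Q_m$ with sides tending to zero and such functions $g_m$ with

$$\|g_m\|\le2^{-m},\qquad P(Q_m)\langle g_m\rangle_{Q_m}^2\ge m^2 .$$

The class $\{g_m\}$ is Donsker, because $\mathbb E\sup_{m>m_0}|\alpha_n(g_m)|\le2^{-m_0}$.

Put $h_m=\operatorname{side}(Q_m)/c_0$. By (K), $T_{h_m}g_m\ge c_0^{d+1}\langle g_m\rangle_{Q_m}$ on $Q_m$. This function vanishes outside a cube $Q_m'$ whose side tends to zero. Since $P$ is not a point mass, $\limsup P(Q_m')<1$. Thus

$$\operatorname{Var}\big(T_{h_m}g_m(X)\big)\ge\big(1-P(Q_m')\big)\|T_{h_m}g_m\|^2\to\infty,$$

which contradicts 2 and 4. The ordinary CLT gives $\liminf_n\mathbb P\{\Delta_n(h_m)>1\}>1/2$ for each large $m$. Hence 3 fails for $b_n=h_{m(n)}$ if $m(n)\to\infty$ slowly enough. This proves the claim.

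Let $p$ be the density of the absolutely continuous part of $P$, and let the Lebesgue null set $E$ carry the singular part. Apply (3.1) to $g=1_{Q\setminus E}/(p+t)$, for which $Pg^2\le|Q|\langle g\rangle_Q$. Letting $t\searrow0$, we find that for every small cube with $P(Q)>0$,

$$\frac{P(Q)}{|Q|}\,\langle1/p\rangle_Q\le C.\tag{3.2}$$

By Jensen's inequality, $P(Q)\le C\int_Qp\,dx$ for all small cubes, so $P$ is absolutely continuous. Moreover (3.2) forces $p>0$ a.e. on each small cube of positive probability. Chains of overlapping cubes then give $p>0$ a.e. on $\mathbb R^d$, and (3.2) becomes (1.1). $\square$

### 3.2. Proof of Theorem 1.5

We may assume $|g|\le1$ on $\mathcal G$. For $l=l(h)$ we have, $P$-a.e.,

$$T_hg-S_hg=\sum_{Q\in\mathcal B,\ \operatorname{side}(Q)=2^{-l}}1_QT_hg .$$

Let $\mathcal H_Q=\{1_QT_hg:g\in\mathcal G,\ \operatorname{side}(Q)/2<h\le\operatorname{side}(Q)\}$, and rescale so that $Q=[0,1)^d$. Since $k$ is Lipschitz, the map

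$$h\mapsto1_Q(X)\,h^{-d}k((\cdot-X)/h)$$

is a random element of the separable Hilbert space $H^1\big([\frac12,1];L^2([-1,2]^d)\big)$, with norm at most $C1_Q(X)$. The variables $1_Q(X)T_hg(X)$ are its images under linear functionals of norm at most $C$. By the Hilbert space CLT, $\mathcal H_Q$ is Donsker, and

$$\mathbb E\|\alpha_n\|_{\mathcal H_Q}\le C\sqrt{P(Q)}.$$

Finite sums of Donsker classes are Donsker, so (1.2) shows that $\{T_hg-S_hg\}$ is Donsker. Also $\sup_g\|T_hg-S_hg\|^2\le CP(\rho<h)\to0$. Corollary 2.4 now gives conclusions 2 and 4. Conclusion 3 and the LIL follow as before. $\square$

### 3.3. Proof of Theorem 1.4

Let $E_l^\tau f(x)$ be the $P$-average of $f$ over $Q_l^\tau(x)$. Let $\mathcal E_l^\tau$ be generated by $Q_l^\tau(X_1),\dots,Q_l^\tau(X_n)$. These σ-fields increase with $l$, and

$$P_nE_l^\tau f=\mathbb E[P_nf\mid\mathcal E_l^\tau].\tag{3.3}$$

Write $Z_n$ for the supremum in assertion 2. Since $\mu(b_n)\le\mathbb EZ_n$, 2 implies 3 by bounded convergence. Applying 3 to the indicator of a Lebesgue null set gives 1.

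Assume 1 and $|g|\le1$. Changing one observation changes $Z_n$ by at most $C/n$. By the bounded differences inequality and the Borel–Cantelli lemma, it suffices to prove $\mathbb EZ_n\to0$.

By symmetrization and contraction, $\{|g-g'|:g,g'\in\mathcal G\}$ is Glivenko–Cantelli. In particular $\mathcal G$, being totally bounded in each $L^1(P_n)$, is totally bounded in $L^1(P)$. Choose $\pi:\mathcal G\to\mathcal G$ of finite range such that $v_g=|g-\pi g|$ satisfies $Pv_g\le\delta$. Then $\Phi_n=\sup_gP_nv_g$ has $\limsup\|\Phi_n\|_2\le\delta$.

For $Q=Q_l^\tau(x)$ put $e_l^\tau(x)=\langle|p/\langle p\rangle_Q-1|\rangle_Q$. This is at most 2, and it tends to zero $P$-a.e. as $l\to\infty$ by Lebesgue's theorem. From (2.2),

$$|T_hg-g|\le|T_h\pi g-\pi g|+v_g+C\sum_\tau\big(E_{l(h)}^\tau v_g+e_{l(h)}^\tau\big).$$

Apply $P_n$, take the supremum over $g$ and $h\le b_n$, and take expectations. The contributions of $|T_h\pi g-\pi g|$ and $e_l^\tau$ tend to zero by bounded convergence. By (3.3) and Doob's inequality, the others are at most $C\|\Phi_n\|_2$. Since $\mathbb E\|P_n-P\|_{\mathcal G}\to0$, we get $\limsup\mathbb EZ_n\le C\delta$, with $\delta$ arbitrary. $\square$

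### 3.4. Proof of Theorem 1.3

*Sufficiency.* Center $\mathcal G$ and take $\pi$ and $\mathcal F_\delta$ as in Subsection 2.5. The $A_1^{\rm loc}$ condition and (2.2) give

$$T_hf\le C\sum_\tau E_{l(h)}^\tau f\qquad\text{for all }f\ge0.\tag{3.4}$$

By (3.3) and Doob's weak type inequality, $\mathbb P\{\sup_h\widehat P_{n,h}|f|>y\}\le CP|f|/y$. Theorem 1.4 and truncation then show that

$$\sup_{h\le b_n}|\widehat P_{n,h}f-Pf|=o_P(1)\qquad\text{for every }f\in L^1(P).$$

Apply this to $g$, $gg'$ and $g^21\{|g|>y\}$, with $g,g'$ in the finite range of $\pi$. The conditional covariances converge and Lindeberg's condition holds, in probability and uniformly in $h\le b_n$. Hence the version of $D_n(b_n)$ for this finite class is $o_P(1)$. It remains to prove

$$\lim_{\delta\searrow0}\limsup_n\mathbb E\sup_h\widehat{\mathbb E}\|\alpha^*_{n,h}\|_{\mathcal F_\delta}=0.\tag{3.5}$$

For a finite measure $\nu$ let $\Psi(\nu)=\mathbb E\sup_{f\in\mathcal F_\delta}|\sum_x\epsilon_xf(x)|$, the sum being over a Poisson process of intensity $\nu$. Superposition shows that $\Psi$ is monotone and subadditive. Symmetrization, Poissonization and (3.4) yield

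$$\sqrt n\,\widehat{\mathbb E}\|\alpha^*_{n,h}\|_{\mathcal F_\delta}\le4\Psi(n\widehat P_{n,h})\le C\sum_\tau\Psi\Big(\sum_{i\le n}P\big(\cdot\mid Q_{l(h)}^\tau(X_i)\big)\Big).$$

The last Poisson process consists of $\xi_i$ draws from the $i$th conditional law, where the $\xi_i$ are independent Poisson variables of mean 1. Group the first draws together, then the second draws, and so on. The triangle inequality bounds the term indexed by $\tau$ by $\mathbb E[Y_n\mid\mathcal E^\tau_{l(h)}]$, where

$$Y_n=\sum_{s\ge1}\sup_{f\in\mathcal F_\delta}\Big|\sum_{i\le n}1\{\xi_i\ge s\}\epsilon_if(X_i)\Big| .$$

The $s$th term involves a binomial number of observations with mean $n\beta_s$, where $\beta_s=\mathbb P\{\xi_1\ge s\}$. Its $L^q$ norm divided by $\sqrt n$ is therefore at most $\sqrt{\beta_s}\sup_m\lambda_m(\mathcal F_\delta)$. The upper limit of this ratio is at most $\sqrt{\beta_s}\limsup_m\lambda_m(\mathcal F_\delta)$. Since $\sum_s\sqrt{\beta_s}<\infty$, Doob's inequality and (2.15) give (3.5).

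*Necessity.* Let $\overline P_h=\mathbb E\widehat P_{n,h}$. We claim that $\overline P_h\le CP$ for some $C$ and all small $h$.

Otherwise there are $h_m\to0$ and Borel sets $B_m$ with $\overline P_{h_m}(B_m)>m^24^mP(B_m)$. As $\overline P_{h_m}$ has no atoms, we may halve $B_m$ and assume $\overline P_{h_m}(B_m)\le1/2$. The functions

$$g_m=m\,1_{B_m}\big/\overline P_{h_m}(B_m)^{1/2}$$

satisfy $\|g_m\|\le2^{-m}$ and so form a Donsker class.

For fixed $m$, the conditional law of $\alpha^*_{n,h_m}(g_m)$ converges a.s. to a centered normal law of variance at least $m^2/2$. On the other hand, $\operatorname{Var}G_P(g_m)\le4^{-m}$. Taking $H(z)=|z(g_m)|\wedge1$ gives $\liminf_nD_n(h_m)>1/2$ a.s. for large $m$. Thus consistency fails for $b_n=h_{m(n)}$ with $m(n)\to\infty$ slowly enough. This proves the claim.

Let $p$ be the density of the absolutely continuous part of $P$. By the claim, the density of $\overline P_h$ is at most $Cp$ a.e. On a cube $Q$ of side $c_0h$, that density is at least $c_0^{d+1}P(Q)/|Q|$. Hence

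$$P(Q)/|Q|\le C\operatorname{ess\,inf}_Qp$$

for all small cubes. As after (3.2), it follows that $P$ is absolutely continuous and $p>0$ a.e. Therefore $p\in A_1^{\rm loc}$. $\square$
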